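# The Minimax Gap in Lossy Joint Source-Channel Coding over an AVC Can Be as Large as log n/√n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vora and Kulkarni showed that the upper and lower values of the lossy communication game against a jammer approach each other when the channel is non-symmetrizable. We determine the worst-case speed of this convergence for finite non-symmetrizable channels, finite sources with positive dispersion and a unique optimal test channel, and rates bounded away from zero. In this class the gap at blocklength $n$ is $O(\log n/\sqrt n)$. Our main result is an instance in the class, satisfying the assumptions of their second order theorem, whose gap at the critical rate is $\Omega(\log n/\sqrt n)$. The central limit rate $1/\sqrt n$ is therefore unattainable in general. On the same instance, one shared random bit reduces the gap to $O(1/\sqrt n)$.

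## I. Introduction

A sensor that reports to a remote controller over a jammed link must use short blocks, and it may share no secret with the controller. Vora and Kulkarni [1] model this as a zero-sum game over an arbitrarily varying channel (AVC), with the probability of excess distortion as the payoff. The encoder and decoder may randomize only locally, so the game need not have a saddle point. The gap between its upper and lower values is exactly the price of having no shared randomness.

They prove that the gap vanishes, even at the critical rate when the optimal state distribution is unique. Their bounds at that rate contain a term of order $1/\sqrt{\log n}$. Since Gaussian approximation errors are of order $1/\sqrt n$, one might expect a sharper analysis to reach $1/\sqrt n$. We show that it cannot. For sources of positive dispersion, under the conditions of Theorem 1 below, the worst-case order is $\log n/\sqrt n$.

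The upper bound combines standard tools, chiefly Ahlswede's elimination technique [4]. The lower bound is our main contribution. Its channel has two frequency bands, and uncoded transmission in either band is matched to the source in the sense of Gastpar, Rimoldi and Vetterli [7]. A team that shares one bit can use it to pick the band. For a team that shares nothing, the argument has three steps.

1. The choice of bands must be unpredictable.
2. In a code within $o(\log n/\sqrt n)$ of the lower value, a substantial part of the transmissions are nearly uniformly distributed, as uncoded transmissions are.
3. The jammer can inject such a transmission as a decoy. The decoy is too close to pure noise to help the decoder, yet it confuses the decoder about the bands.

The closest earlier results are [1], the approximate minimax theorem of Jose and Kulkarni for a jammer with a fixed state [2], and the AVC dispersion bounds of Kosut and Kliewer [3]. The last locate the optimal size of a channel code to within $O(\log n)$ bits under uniqueness conditions. The bounds of Kostina and Verdú for lossy coding without a jammer [6] have the same precision. These results do not separate local from shared randomization at this scale, and we know of no earlier result that does.

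Injecting a codeword is the symmetrization attack of [5], [8]. Step 2 examines a slightly less noisy observation, as Kochman, Ordentlich and Polyanskiy do for expected distortion [9]. It is also close in spirit to the anti-concentration of smoothed densities studied by Eldan and Lee [10].

Section II collects preliminaries and Section III states the results. Section IV proves the upper bound. Sections V and VI bound the two values of the example, and Section VII concludes. The technical proofs are in the Appendix.

## II. Preliminaries

### A. Notation

Logarithms are natural, $|\cdot|$ is Hamming weight, and $\Phi$ is the standard Gaussian distribution function. Conditional divergences are averaged over the conditioning variables. The letters $c,c'$ denote positive constants that may change from line to line, and $n$ is large. We use the Berry–Esseen theorem for bounded independent summands.

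### B. Arbitrarily varying channel

An AVC is a finite family $\{P_\theta(y|x):\theta\in\mathcal T\}$ of channels between finite alphabets, used memorylessly. It is *symmetrizable* if some kernel $\rho(\theta|x)$ makes $\sum_\theta\rho(\theta|x')P_\theta(y|x)$ symmetric in $(x,x')$ for all $y$. As in [1], $C$ is its random coding capacity and $V_{\sf C}$ its dispersion.

**(F1)** [5] A non-symmetrizable AVC has deterministic codes of positive rate whose average error is exponentially small, uniformly over state sequences.

### C. Information quantities

Consider a finite i.i.d. source and a level $\boldsymbol d\in(d_{\min},d_{\max})$. As in [6], we assume the optimal test channel is unique, after merging reproduction letters with identical distortions. Let $Q^*$ be its output law and $R(\boldsymbol d)$ the rate distortion function. Let $j(S)$ be the sum of the $\boldsymbol d$-tilted informations of the $k$ source letters, and $V_{\sf S}$ the variance of one summand.

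**(F2)** [6, (17) and Lemma 5] For every $\hat s$, $\mathbb E[e^{j(S)}\mathbb I\{d(S,\hat s)\le\boldsymbol d\}]\le1$. For some constant $c_2$, with probability $1-O(k^{-1/2})$ the $\boldsymbol d$-ball around $S$ has $(Q^*)^k$-measure at least $e^{-j(S)}k^{-c_2}$.

### D. The noise semigroup

Let $\pi_\tau$ be the law on $\mathbb Z_r$ that is $0$ with probability $e^{-\tau}$ and uniform otherwise. Let $\mathsf S_\tau$ be convolution with $\pi_\tau^k$ on $\mathbb Z_r^k$. Norms are taken under the uniform measure.

**(F3)** [11] For $1<p<\infty$, a symmetric Markov semigroup such as $\mathsf S_z$ is a contraction on $L^p$ for complex $z$ with $|\arg z|\le\arccos|1-2/p|$.

**(F4)** [12] There is $c_r>0$, independent of $k$, such that $\langle\phi,\mathsf S_\tau\phi'\rangle\le\|\phi\|_p\|\phi'\|_p$ for $p=1+e^{-c_r\tau}$.

## III. Problem Formulation

A stochastic encoder maps $k$ source letters to $n$ channel inputs, and an independently randomized decoder outputs $\hat S$. The jammer, who knows the code but not the source, chooses a law $q$ on $\mathcal T^n$. The two values are

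$$\overline\nu(k,n)=\min_{\rm code}\max_q\mathbb P[d(S,\hat S)>\boldsymbol d],\qquad \underline\nu(k,n)=\max_q\min_{\rm code}\mathbb P[d(S,\hat S)>\boldsymbol d].$$

By von Neumann's theorem, $\underline\nu$ is also the best worst-case error with unlimited shared randomness.

**Theorem 1.** *Let the AVC be non-symmetrizable, and let the source be as in Section II-C with $V_{\sf S}>0$. For each $a>0$, uniformly over $k\ge an$,*

$$\overline\nu(k,n)-\underline\nu(k,n)=O(\log n/\sqrt n).$$

**Theorem 2.** *There is an instance satisfying the assumptions of Theorem 1, with strictly positive transition probabilities, a unique capacity achieving state distribution, $V_{\sf C}>0$ and $C/R(\boldsymbol d)=12$, for which*

$$\underline\nu(12n,n)=\tfrac12+O\Big(\frac1{\sqrt n}\Big),\qquad \overline\nu(12n,n)=\tfrac12+\Theta\Big(\frac{\log n}{\sqrt n}\Big).$$

**Theorem 3.** *On that instance, with $k=12n$, a code using one shared fair bit has worst-case error $\frac12+O(1/\sqrt n)$.*

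### The instance

Put $r=1000$, $L=12$ and $k=Ln$. Let $\pi$ be the law on $\mathbb Z_r$ with $\pi(0)=1/3$ that is uniform elsewhere. Put $\lambda=\log(\pi(0)/\pi(1))>6$ and $C_0=\log r-H(\pi)=1.6667\ldots$

*Source.* A letter $(b,a)$ is uniform on $\mathbb Z_r\times\{0,1\}$. Its distortion is $\mathbb I\{b\ne\hat b\}+a$, and $\boldsymbol d=7/6$. Writing $S=(B,A)$, communication succeeds exactly when

$$F:=|B-\hat B|\ \le\ T:=14n-\textstyle\sum_iA_i .$$

The threshold $T$ is independent of $B$, symmetric about $8n$, and has variance $3n$.

*Channel.* An output is a pair of bands $y=(y^+,y^-)\in\mathcal Y=\mathbb Z_r^L\times\mathbb Z_r^L$. Let $U$ be uniform on $\mathcal Y$ or $\mathcal Y^n$. The inputs are the *data letters* $x=(\kappa,u)\in\{\pm1\}\times\mathbb Z_r^L$ and two *pilots*.

For $u,v\in\mathbb Z_r$, let $G(\cdot|u,v)$ put mass $1/3$ on each element of $\{u,v\}$ and spread the rest evenly over the other symbols. For a data letter and $v\in\mathcal Y$, define

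$$W(y|x)=r^{-L}\pi^L(y^\kappa-u),\qquad \Delta(y|x)=\kappa\,\big(W(y|x)-U(y)\big),$$

$$W_v(y|x)=\pi^L(y^{-\kappa}-v^{-\kappa})\prod_{l=1}^LG(y^\kappa_l|u_l,v_l^\kappa).$$

For the two pilots, put $\Delta=0$ and $W=W_v=U\cdot(1\pm\chi/2)$, where $\chi$ is a fixed balanced sign function on $\mathcal Y$. The average of $W_v$ over uniform $v$ is $W$.

The state set is $\mathcal Y\cup\{*\}$, with

$$P_*=W+\epsilon\Delta,\qquad P_v=(1+\epsilon)W_v-\epsilon P_* .$$

Here $\epsilon>0$ is a small constant, chosen so that all entries are positive and the expansion in Lemma 6 applies. By mixing states, the jammer can realize every $W_v$, and also $W$ and $W\pm\epsilon^2\Delta$.

**Lemma 4.** *The instance has the properties listed in Theorem 2, with $R(\boldsymbol d)=C_0$, $C=LC_0$ and $V_{\sf C}=2L\lambda^2/9$.*

The proof is in Appendix A.

## IV. Upper Bound on the Minimax Gap

*Proof of Theorem 1.* We first apply elimination [4]. By (F1), some code of length $n_1=O(\log n)$ has at least $n^4$ messages and average error at most $1/n$. Put $n'=n-n_1$. For each message, sample a deterministic code from an optimal random code of length $n'$. By Hoeffding's inequality and a union bound, some sample has average error at most $\underline\nu(k,n')+1/n$ for every state sequence. The encoder picks one of these codes uniformly and announces its index, so

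$$\overline\nu(k,n)\le\underline\nu(k,n')+2/n .$$

It remains to show that $\underline\nu(k,n')\le\underline\nu(k,n)+O(\log k/\sqrt k)$. Fix a jammer strategy of length $n'$, with induced channel $W'$, and extend it by $n_1$ fixed states. Take a code with error at most $\underline\nu(k,n)$ against the extension. Let $X',Y'$ be its first $n'$ inputs and outputs.

The variable $M=\lfloor j(S)\rfloor$ takes $N_k=O(k)$ values. Let $\mu_m$ be the law of $X'$ given $M=m$, and put

$$Q=N_k^{-1}\textstyle\sum_m\mu_mW',\qquad \iota(x,y)=\log\big(W'(y|x)/Q(y)\big).$$

Replace the output by an independent draw from $Q$ followed by $n_1$ uniform letters. The likelihood ratio is at most $e^\iota|\mathcal Y|^{n_1}$. Hence (F2) gives, for a large constant $c_1$,

$$\mathbb P[\iota(X',Y')\ge M-c_1\log k]\ge1-\underline\nu(k,n)-1/k .\tag{1}$$

Let $\Gamma=(c_1+c_2+4)\log k$. As $V_{\sf S}>0$, every interval of length $\Gamma+1$ contains $j(S)$ with probability at most $\delta=O(\log k/\sqrt k)$. Shift the quantile of $j(S)$ cyclically by $2\delta$ and round down. This lets the encoder draw $\tilde M$, distributed as $M$, with $\tilde M\ge j(S)+\Gamma$ except with probability $2\delta$.

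For each $m$, draw a book of $\lfloor e^mk^{-c_1-3}\rfloor$ independent pairs from $(Q^*)^k\times\mu_m$. The encoder sends the codeword of the first pair in book $\tilde M$ whose reproduction is within $\boldsymbol d$ of $S$. If there is none, it sends a fresh draw from $\mu_{\tilde M}$. By (F2) this happens with probability $2\delta+O(k^{-1/2})$.

The decoder looks for a unique pair, in any book $m$, with $\iota\ge m-c_1\log k$. The transmitted codeword passes this test with the probability in (1). Since $\mu_mW'\le N_kQ$, some other codeword passes with probability at most $N_k^2/k^3$. Some realization of the books therefore has error at most $\underline\nu(k,n)+O(\log k/\sqrt k)$ against $W'$. ∎

## V. The Maximin Value of the Instance

Put $J(t)=nC-\lambda(t-8n)$, so that $r^k\pi^k(z)=e^{J(|z|)}$. For a jammer strategy $q$ with induced block channel $W_q$, put $\imath_q=\log(W_q(Y|X)/U(Y))$. Write $\imath$ for this quantity when the channel is $W$, used memorylessly. Let $\ell(x)$ count the pilots in $x$.

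**Lemma 5.** *For every code, every $q$, every $h\ge0$ and every real $\gamma$,*

$$\mathbb P_q[F\le T-h,\ \imath_q\le J(T)+\gamma]\le c\,e^{\gamma-\lambda h}/\sqrt n .\tag{2}$$

*Under $W$, for all $t$, $x$ and $\gamma$,*

$$\mathbb P[\imath>J(t)-\gamma\mid X=x]\le\Phi\Big(\frac{\lambda(t-8n)+\gamma-\ell(x)}{\sqrt{nV_{\sf C}}}\Big)+\frac c{\sqrt n}.\tag{3}$$

*Proof.* If $Y\sim U$ is independent of the source, then $F=t$ has probability $e^{-J(t)}\mathbb P[{\rm Bin}(k,\frac23)=t]\le ce^{-J(t)}/\sqrt n$, whatever $T$ is. Changing measure and summing over $t\le T-h$ gives (2).

For (3), put $z=\lambda(t-8n)+\gamma$. A pilot contributes at most $1$ to $\imath$, while a data letter has mean $C>20$. If $z\ge2n$, the bound is trivial. If $z<2n$ and $\ell>n/2$, Chebyshev's inequality suffices. Otherwise apply Berry–Esseen to the data letters, and use $(z-19\ell)/\sqrt{1-\ell/n}\le z-\ell$. ∎

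By the symmetry of $T$, (3) implies that under $W$, for $\gamma\ge0$,

$$\mathbb P[\imath>J(T)-\gamma]\le\tfrac12+c(1+\gamma)/\sqrt n .\tag{4}$$

Together with (2), this gives $\underline\nu(12n,n)\ge\frac12-c/\sqrt n$.

*Proof of Theorem 3.* Let $\kappa$ be the shared bit. Send $B$ uncoded in band $\kappa$, and output the symbols received in that band.

Fix the states. Put $\xi_i=\epsilon$ if the $i$th state is $*$, and $\xi_i=-\epsilon^2$ otherwise. Whatever the input, the number of errors in letter $i$ has law

$$(1+\kappa\xi_i)\,{\rm Bin}(L,\tfrac23)-\kappa\xi_i\,{\rm Bin}(L,1-\tfrac1r).$$

So, given $\kappa$, the variable $F-T$ has mean $\kappa m$, where $m$ is a fixed nonzero multiple of $\sum_i\xi_i$. Its variance satisfies $\sigma_\kappa^2=\Theta(n)$ and $|\sigma_+^2-\sigma_-^2|\le c|m|$. By Berry–Esseen the error is

$$\tfrac12+\tfrac12\big[\Phi(m/\sigma_+)-\Phi(m/\sigma_-)\big]+O(n^{-1/2}).$$

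The bracket is $O(m^2n^{-3/2}e^{-c'm^2/n})=O(n^{-1/2})$. ∎

It follows that $\underline\nu(12n,n)=\frac12+O(1/\sqrt n)$. In view of Theorem 1, only the lower bound on $\overline\nu$ in Theorem 2 remains.

## VI. Lower Bound on the Minimax Value

Suppose that the bound fails. Then, along a subsequence, there are stochastic codes with worst-case error at most $\frac12+g/\sqrt n$, where $1\le g=o(\log n)$. Put $h=\sqrt{g\log n}$, so that $g=o(h)$ and $h=o(\log n)$.

Let $\omega$ collect the private randomness of both terminals, together with the randomness of $A$ given $T$. Given $\omega$, the encoder is a function of $(B,T)$ and the decoder is a function of $Y$.

Let $\bar X=(\kappa,u)\in\{\pm1\}^n\times\mathbb Z_r^k$ be $X$ with every pilot replaced by a fixed data letter. Let $Y^\kappa\in\mathbb Z_r^k$ collect the outputs in the bands $\kappa$, and put $Z=Y^\kappa-u$. Distances between band patterns count differing positions.

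### A. The bands are unpredictable

**Lemma 6.** *For every $\kappa^\circ\in\{\pm1\}^n$, the following event has probability at least $1/3$:*

$$\mathcal E(\kappa^\circ)=\{|T-8n|\le6\sqrt n,\ \ \ell(X)\le h,\ \ |\kappa-\kappa^\circ|\ge n/4\}.$$

*Proof.* Let the jammer use $W-\epsilon^2\kappa_i^\circ\Delta$ at time $i$. A data letter then has output divergence

$$C-\epsilon^2\kappa_i\kappa_i^\circ\,\big[D(W\|U)+D(U\|W)\big]+O(\epsilon^4)$$

from $U$, and a pilot has divergence below $1$. For small $\epsilon$, inputs with $|\kappa-\kappa^\circ|<n/4$ have total divergence at most $n(C-c')$. By (2) and Chebyshev's inequality, success with such an input has probability $o(1)$. Hence $\mathbb P[|\kappa-\kappa^\circ|\ge n/4]\ge\frac12-o(1)$.

The condition on $T$ fails with probability at most $1/12$. When it holds and $\ell>h$, the pilots lower the right side of (3) at $\gamma=0$ by at least $c'h/\sqrt n$. By (2) and the assumed error bound, this event has probability $O(g/h)=o(1)$. ∎

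### B. Nearly optimal codes contain nearly uniform transmissions

A *tight system* consists of a law $\mathbb Q$ for $(B,Y)$ and deterministic maps $\hat B=\varphi(Y)$ and $\bar X=f(B,F)$, where $F=|B-\hat B|$, such that for some $K=n^{o(1)}$,

$$\mathbb Q(b,y)\le K\,U(y)\,\pi^k(b-\varphi(y)),\qquad \mathbb Q(b)\le Kr^{-k},\qquad \big||Z|-F\big|\le\log n .\tag{5}$$

Conditioning on an event of constant probability preserves tightness. The following rigidity property is proved in Appendix B.

**Proposition 7.** *Every tight system can be conditioned on an event of probability at least $1/16$ so that*

$$H(u|\kappa)\ge k\log r-n^{0.4+o(1)}.$$

*The $o(1)$ term depends only on $K$ and $n$.*

Given $\bar X$, form $\mathbf v\in\mathcal Y^n$ by placing $u$ in the bands $\kappa$ and independent uniform symbols in the other bands. Call a law of $(B,T,X)$ a *decoy law for $\kappa^\circ$* if:

- it is supported on $\mathcal E(\kappa^\circ)$;
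- it is at most $n^{o(1)}$ times the true law of $(B,T,X)$;
- the resulting law of $\mathbf v$ is at most $\exp(n^{0.41})\,U$.

**Lemma 8.** *Every $\kappa^\circ$ has a decoy law.*

*Proof.* Work under $W$. By (2), (4) and the assumed error bound,

$$\mathbb P[F>T,\ \imath>J(T)]=O(g/\sqrt n).$$

Given any $(B,T,X)$ in $\mathcal E(\kappa^\circ)$, Berry–Esseen shows that $J(T)<\imath\le J(T)+h$ has probability $\Theta(h/\sqrt n)$. Apply (2) with $\gamma=h$ to discard $F\le T-h$. By pigeonholing, there is an integer $h_0\in[0,h]$ such that

$$\mathcal G=\mathcal E(\kappa^\circ)\cap\{F=T-h_0,\ \ J(T)<\imath\le J(T)+h\}$$

has probability at least $1/((h+1)\sqrt n)$. Also $\mathbb P[\mathcal G|B,T,\omega]\le ch/\sqrt n$. So a set $\Omega$ of values of $\omega$, of probability at least $c'/h^2$, satisfies $\mathbb P[\mathcal G|\omega]\ge c'/(h\sqrt n)$.

Fix $\omega\in\Omega$ and condition on $\mathcal G$. The law of $(B,T)$ is then at most $ch^2$ times its prior, and $T=F+h_0$. Since $\mathbb P[T=t]\le c/\sqrt n$, the law of $(B,Y)$ satisfies

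$$\mathbb Q(b,y)\le ch\,e^h\,r^{-k}U(y)\,e^{J(F)}=n^{o(1)}\,U(y)\,\pi^k(b-\varphi(y)).$$

Replacing at most $h$ pilots changes $\imath$ by $O(h)$. Thus $J(|Z|)=J(T)+O(h)$, and so $||Z|-F|=O(h)$. The system is tight.

Apply Proposition 7, with deficiency $m=n^{0.4+o(1)}$. The negative part of a log-likelihood ratio has mean at most $1$. Markov's inequality therefore gives $\mathbb Q(u|\kappa)\le e^{8m}r^{-k}$ with probability at least $3/4$. Conditioning on this event gives the required bound on the law of $\mathbf v$. Finally, average over $\omega\in\Omega$. ∎

### C. Proof of Theorem 2

There are decoy laws $\mathsf D,\mathsf D'$ whose independent samples satisfy $|\kappa-\kappa'|\ge n/8$ with probability at least $1/2$. Indeed, take any $\mathsf D$. If $\mathsf D'=\mathsf D$ does not work, then more than half of $\mathsf D$ lies within distance $n/8$ of some $\kappa^\circ$. In that case let $\mathsf D'$ be a decoy law for $\kappa^\circ$.

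*A decoy does not help the decoder.* Let the jammer draw $\mathbf v$ from a decoy law and use $W_{\mathbf v_i}$ at time $i$. The induced channel is at most $\exp(n^{0.41})W$, so $\imath_q\le\imath+n^{0.41}$. By (2), success with $\imath\le J(T)-n^{0.45}$ has probability $o(1/n)$.

Since $G(u|u,v)=1/3$ for all $v$, the law of $\imath$ given $X$ is the same as under $W$. Hence (4) still holds. Combining it with the assumed error bound gives

$$\mathbb P_q[F>T,\ \imath>J(T)-n^{0.45}]=O(n^{-0.05}).\tag{6}$$

*The decoder must serve both transmissions.* Draw $(B,T,X)\sim\mathsf D$ and $(B',T',X')\sim\mathsf D'$ independently. Draw $Y$ from

$$\Sigma(\cdot|\bar X,\bar X')=\mathbb E\big[W_{\mathbf v'}(\cdot|\bar X)\,\big|\,\bar X,\bar X'\big],$$

where $\mathbf v'$ is formed from $\bar X'$, and run the decoder on $Y$.

The kernel $\Sigma$ is symmetric. On a letter with equal bands, it applies $G(\cdot|u_l,u_l')$ in that band and is uniform in the other. On a letter with different bands, it adds independent $\pi$-noise to $u$ and to $u'$.

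There are at most $h$ pilots and all transition probabilities are positive. So the law of $(B,T,X,Y)$ is at most $n^{o(1)}$ times its law when the true code faces the decoy $\mathsf D'$. Moreover, $|Z|\le T$ implies $\imath\ge J(T)-O(h)$. Thus (6) gives

$$\mathbb P[|Z|\le T,\ F>T]\le n^{-0.05+o(1)}.$$

By symmetry, the same holds for the primed variables.

Suppose $|\kappa-\kappa'|\ge n/8$. The letters with different bands contribute two independent binomials, each with $\Theta(n)$ trials, to $(|Z|,|Z'|)$. Both are $12\sqrt n$ below their means with probability at least $c'$. Independently, the remaining contributions are both within $6\sqrt n$ of their means with probability at least $1/2$. Hence $|Z|\le T$ and $|Z'|\le T'$ with probability bounded away from zero. Consequently,

$$\mathbb P\big[|\kappa-\kappa'|\ge n/8,\ \ F\le T,\ \ F'\le T'\big]\ge c'.\tag{7}$$

*It cannot do so.* Per source symbol, the mean of $\log(\Sigma/U)$ on letters with equal bands is at most

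$$\tfrac23\log\tfrac r3+\tfrac13\log\tfrac r{3(r-2)}<3.5073 .$$

On the other letters it is $2C_0<3.3335$. When $|\kappa-\kappa'|\ge n/8$, the total mean is therefore below $3.486k$.

The law of $(B,B')$ is at most $n^{o(1)}$ times uniform. So we may add two requirements to the event in (7) at a cost of $o(1)$: that $\log(\Sigma/U)\le3.489k$, and that $B,B'$ agree in at most $2k/r$ places.

On the resulting event, $\hat B_j\in\{B_j,B_j'\}$ for at least $(\frac23-\frac2r)k-12\sqrt n$ indices $j$. The factor $rG(\hat B_j|B_j,B'_j)$ equals $r/3$ at those indices and is at least $1/3$ elsewhere. Hence, for large $n$,

$$\prod_j rG(\hat B_j|B_j,B_j')\ \ge\ 3^{-k}\,r^{(2/3-2/r)k-12\sqrt n}\ \ge\ e^{3.492k}.$$

For fixed $\hat B$ and independent uniform $B,B'$, this product has mean $1$. Change measure to an independent $Y\sim U$ and apply Markov's inequality. The event has probability at most $n^{o(1)}e^{3.489k-3.492k}\to0$, which contradicts (7). ∎

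## VII. Conclusion

Under the assumptions of Theorem 1, the approximate minimax theorem of [1] holds with error $O(\log n/\sqrt n)$, and no smaller order is valid for all instances. In our example the logarithm is the cost of lacking a single shared bit.

The example has large alphabets, operates exactly at the critical rate, and has an unavoidable additive term in its distortion, as the model of [1] permits. We have not determined the best constant, or the worst-case order when $V_{\sf S}=0$.

## Appendix A: Proof of Lemma 4

The source is a uniform source at Hamming distortion $2/3$, with the independent term $a$ added to the distortion. So $R(\boldsymbol d)=C_0$, and the test channel is unique after merging. The tilted information is $C_0+\lambda(a-\frac12)$, so $V_{\sf S}>0$.

The two pilots have distinct output laws that do not depend on the state. Hence the AVC is non-symmetrizable.

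We have $D(W(\cdot|x)\|U)=LC_0$ for data letters, and less for pilots, so $C\le LC_0$. A mixture of states has the form

$$W_q=W+\textstyle\sum_vc_vW_v+c_*\Delta,\qquad\sum_vc_v=0,$$

and its coefficients determine $q$. Let the input be uniform on the data letters. Then $\mathbb E_q\log(W/U)=LC_0$ for every $q$, because $W_v$ preserves the law of the number of errors and $\Delta$ has opposite signs in the two bands. The mutual information exceeds this mean by the divergence between the backward channels of $W_q$ and $W$. So $C=LC_0$, and for an optimal $q$ the ratio $W_q(y|x)/W(y|x)$ does not depend on the data letter $x$.

At $x=(\kappa,y^\kappa)$ this ratio depends only on $y^{-\kappa}$. Using both values of $\kappa$ shows that it is constant, and hence equal to $1$. Comparing the mean number of errors gives $c_*=0$.

Now take $x=(+,y^+-\mathbf 1)$. The matrix $[W_v(y|x)]_{y,v}$ is a tensor product of the circulants $[\pi(y-v)]$ and $[G(y|y-1,v)]$. Each has positive row sum, and is a constant matrix plus a strictly diagonally dominant circulant. So each is invertible, and all $c_v=0$. This proves uniqueness.

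Every optimal input for $W$ uses only data letters and has output law $U$. Hence $V_{\sf C}=2L\lambda^2/9$. ∎

## Appendix B: Proof of Proposition 7

In this appendix we write $X$ for $\bar X$, and put $\Lambda=k\log r$, $E=B-\hat B$ and $\mathsf h=-\mathbb E\log\pi^k(E)$.

By (5), $H(B,Y)\ge2\Lambda+\mathsf h-\log K$. On the other hand, $H(Y)\le2\Lambda$, $H(B)\le\Lambda$, $H(F)=O(\log n)$, and

$$H(B|Y)\le H(B|\hat B)\le\mathsf h,$$

$$H(Y|B,F)\le H(Y|X)\le-\mathbb E\log W(Y|X)=\Lambda+\mathsf h+O(\log n).$$

Comparing these bounds shows that each of the following is $O(\log n)$:

$$2\Lambda-H(Y),\quad D(\mathbb Q_{E|Y}\|\pi^k),\quad I(B;Y|\hat B),\quad D(\mathbb Q_{Y|X}\|W),\quad I(B,F;Y|X).\tag{8}$$

Define the *bias* of the system as $\sigma=\sum_{j=1}^k\mathbb E\|\mathbb Q_{E_j|B,F}-\pi\|_1^2$. We show that an entropy deficiency $m$ in $\hat B$ forces a bias of at most about $\sqrt m$, and that a small bias in turn forces a small deficiency.

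**Lemma 9.** *If $H(\hat B)\ge\Lambda-m$ with $m\ge1$, then conditioning on some event of probability at least $1/4$ gives $\sigma\le n^{o(1)}\sqrt m$.*

*Proof.* Let $\mathcal B$ be the set where $r^k\mathbb Q_{\hat B}\le e^{8m}$. By Markov's inequality it has probability at least $3/4$. Define a sub-probability measure and its normalized marginal by

$$R(b,y)=\mathbb Q_Y(y)\,\mathbb I\{\varphi(y)\in\mathcal B\}\,\pi^k(b-\varphi(y)),\qquad\phi=r^kR_B .$$

Put $K'=8K$. The events $\mathbb Q_Y(Y)<U(Y)/8$ and $\phi(B)>K'$ each have probability at most $1/8$, the latter by (5). So on an event $\mathcal A$ of probability at least $1/2$, we have $\mathbb Q\le K'R$ and $\phi(B)\le K'$.

*Reducing the noise barely changes $\phi$.* Write $\pi=\pi_{\tau_0}$. Then $\phi=\mathsf S_{\tau_0}\phi_0$, where $\|\phi_0\|_1\le1$ and $0\le\phi_0\le e^{8m}$. For $p=1+1/m$ this gives $\|\phi_0\|_p\le e^8$. The sector in (F3) contains the disc of radius $\tau/\sqrt m$ about $\tau$. By Cauchy's estimate,

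$$\|\partial_\tau\mathsf S_\tau\phi_0\|_1\le e^8\sqrt m/\tau .$$

Choose $\eta=c'/(K'\sqrt m)$ so that $\phi^-=\mathsf S_{\tau_0-\eta}\phi_0$ satisfies $\|\phi-\phi^-\|_1\le1/(16K')$.

Under both $R$ and $\mathbb Q$, split off the last part $N$ of the noise $E$, using the coordinatewise kernel

$$\Pi(a|z)=\pi_\eta(a)\,\pi_{\tau_0-\eta}(z-a)/\pi(z).$$

Under $R$, the pair $(B,N)$ has mass $r^{-k}\phi^-(B-N)\pi_\eta^k(N)$.

Let $\mathbb E_0$ denote expectation with $B$ uniform and $N\sim\pi_\eta^k$ independent, and abbreviate $\phi^-(B-N)$ to $\phi^-$. Then $\phi(B)=\mathbb E_0[\phi^-|B]$. Conditional Jensen, which we need only on $\{\phi(B)>K'\}$, gives

$$\mathbb E_0\big[\mathbb I\{\phi\le K'\}(\phi^--K')_+\big]\le\mathbb E_0[\min(\phi,K')-\min(\phi^-,K')]\le\|\phi-\phi^-\|_1 .$$

Hence $R(\phi\le K',\,\phi^->2K')\le1/(8K')$, and so $\mathbb Q(\mathcal A,\,\phi^->2K')\le1/8$.

*The last part of the noise is nearly independent of $B$.* Let $\mathcal A'$ be the set of $(b,y)\in\mathcal A$ at which $\phi^-\le2K'$ has conditional probability at least $1/2$. Then $\mathbb Q(\mathcal A')\ge1/4$. Define $\mathbb Q'$ by drawing $(B,Y)$ from $\mathbb Q(\cdot|\mathcal A')$, and then drawing $N$ from $\Pi^k(\cdot|E)$ conditioned on $\phi^-\le2K'$. Then

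$$\mathbb Q'(b,N)\le16K'^2r^{-k}\pi_\eta^k(N),\qquad D(\mathbb Q'_{N|B,Y}\|\Pi^k)\le\log2 .$$

Put $p_j=\mathbb Q'_{E_j|B,F}$. Divergence from a product measure is superadditive, divergence is jointly convex, and $H(F)=O(\log n)$. Therefore

$$\sum_jD(\mathbb Q'_{N_j|B,F}\|\pi_\eta)=O(\log n),\qquad\sum_jD(\mathbb Q'_{N_j|B,F}\|\Pi p_j)\le\log2 .$$

The triangle inequality for Hellinger distance yields $\sum_j\mathbb E\,{\rm Hel}^2(\Pi p_j,\pi_\eta)=O(\log n)$.

Finally, $\Pi p/\pi_\eta-1=\mathsf S_{\tau_0-\eta}(p/\pi-1)$ on one coordinate. This function is bounded, the operator has a bounded inverse, and $\min_a\pi_\eta(a)\ge c'\eta$. So ${\rm Hel}^2(\Pi p,\pi_\eta)\ge c'\eta\|p-\pi\|_1^2$. The bias under $\mathbb Q(\cdot|\mathcal A')$ is thus $O(\eta^{-1}\log n)$. ∎

**Lemma 10.** *Let $M\in\mathbb Z_r^k$ and $\Psi$ be functions of a random variable $\Xi$, and let $\tilde M\in\mathbb Z_r^k$ be jointly distributed with $\Xi$. Put $\tilde\sigma=\sum_j\mathbb E\|P_{\tilde M_j-M_j|\Xi}-\pi\|_1^2$. Then*

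$$H(M|\Psi)\le c\log n\,\big(1+\tilde\sigma+I(\Xi;\tilde M|\Psi)\big).$$

*Proof.* Take $s=\lceil c\log n\rceil$ copies of $\tilde M$, independent given $\Xi$. Given $\Psi$, they carry at most $sI(\Xi;\tilde M|\Psi)$ information about $\Xi$.

Estimate each $M_j$ by plurality vote. When the $j$th norm is at most $1/10$, the vote errs with probability at most $1/k$, by Hoeffding's inequality. The expected number of errors is therefore at most $100\tilde\sigma+1$. A vector in $\mathbb Z_r^k$ of expected weight $w$ has entropy at most $w\log(kr)+1$. Adding the two contributions proves the lemma. ∎

Taking $\Xi=(B,F)$, $M=B$, $\tilde M=\hat B$ and $\Psi=X$, and using (8), we obtain

$$H(B|X)\le c\log n\,(\sigma+\log n).\tag{9}$$

**Lemma 11.** *In every tight system, $\Lambda-H(u|\kappa)\le c\,n^{0.1}\big(H(B|X)+\log^2n\big)$.*

*Proof.* We couple $X$ to a nearby copy $X'$, and show that $X'$ looks like $X$ plus independent noise.

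*The coupling.* Let $\zeta=n^{-0.1}$ and $\beta=\log(1/\zeta)$. By the implicit function theorem there is $\xi=\sqrt\pi+O(\zeta)$, constant on the nonzero symbols, such that

$$(1-\zeta)\xi(z)^2+\zeta s\,\xi(z)=\pi(z),\qquad s=\textstyle\sum_z\xi(z).$$

Form $\Upsilon$ from $E$ by erasing each $E_j$ independently with probability $\zeta s\,\xi(E_j)/\pi(E_j)$. Let $B'$ be a conditionally independent copy of $B$ given $(Y,\Upsilon)$, and define $E',F',X',Z'$ from $(B',Y)$. The two copies are exchangeable.

If $E$ had law $\pi^k$ given $Y$, the pairs $(E_j,E'_j)$ would be i.i.d. with law $\xi(z)\xi(z')\zeta^{\mathbb I\{z\ne z'\}}$. By the chain rule, the actual conditional divergence from this law is at most $2D(\mathbb Q_{E|Y}\|\pi^k)$. Put $\mathsf x=-\mathbb E\log\xi^k(E)$ and $\mathsf d=\mathbb E|B-B'|$. Then (8) gives

$$H(B,B'|Y)\ge2\mathsf x+\beta\mathsf d-O(\log n).\tag{10}$$

*The distance between $X$ and $X'$.* Put

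$$a_0=\textstyle\sum_z\xi(z)^2,\qquad a_1=\sum_z\xi(z)\xi(z+1),\qquad\gamma=\log(a_0/a_1).$$

Summing letter by letter gives

$$\sum_y\xi^k(y^\kappa-u)\,\xi^k(y^{\kappa'}-u')=(ra_0)^ke^{-\gamma\mathsf c(x,x')}.$$

Here $\mathsf c$ counts the differing symbols in letters with equal bands, and charges $L'=L\log(ra_0/s^2)/\gamma$ for each letter with different bands. As $n\to\infty$, we have $a_0\to1$, $a_1\to0.6958\ldots$ and $s^2/r\to0.6961\ldots$. So $\gamma$ is bounded away from zero and $L'>11$.

By (5), $-\mathbb E\log\xi^k(Z)=\mathsf x+O(\log n)$, and likewise for $Z'$. Gibbs' inequality therefore gives

$$H(Y|B,B')\le H(Y|X,X')+O(\log n)\le2\mathsf x+\Lambda+k\log a_0-\gamma\,\mathbb E\mathsf c+O(\log n).$$

Insert this bound, (8) and (10) into the identity

$$H(Y)+H(B,B'|Y)=H(B)+H(B'|B)+H(Y|B,B').$$

With $\mathcal H=H(B'|B)+k\log a_0$, the result is

$$\beta\mathsf d+\gamma\,\mathbb E\mathsf c\le\mathcal H+O(\log n).$$

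Let $\varrho(0)=a_0$ and $\varrho(z)=\zeta a_1$ for $z\neq0$. This is the law of $E_j-E'_j$ in the ideal case above. Bounding $H(B'|B)$ by the cross-entropy of $B'-B$ with $\varrho^k$ gives $\mathcal H\le(\beta+\gamma)\mathsf d$. Eliminating $\mathsf d$, we get

$$(\beta+\gamma)\,\mathbb E\mathsf c\le\mathcal H+O(\log^2n).\tag{11}$$

*Comparison with independent noise.* Define the kernel

$$\mathsf R(x'|x)=N_0^{-n}a_0^k\,e^{-(\beta+\gamma)\mathsf c(x,x')}.$$

Its normalizing constant per letter is $N_0=1+O(\zeta^{L'})=1+O(1/n)$. Moreover, $H(B'|B)\le H(X'|X)+H(F)+H(B|X)$. Hence (11) gives

$$D(\mathbb Q_{X'|X}\|\mathsf R)\le H(B|X)+O(\log^2n).\tag{12}$$

Given $(\kappa,\kappa')$, the kernel $\mathsf R$ adds $\varrho$-noise to $u$ and then resamples uniformly the letters whose band has changed. Here $\varrho=\pi_\tau$ with $\tau=\Theta(\zeta)$. So (F4) applies to this kernel, with $2/p-1\ge c'\zeta$.

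We pass to the entropic form of this inequality, as in [13]. Fix $(\kappa,\kappa')$. Let $\phi,\phi'$ be the conditional densities of $u,u'$, and let $D,D'$ be their divergences from uniform. The Donsker–Varadhan inequality with test function $p^{-1}\log(\phi(u)\phi'(u'))$ gives

$$D+D(\mathbb Q_{u'|u,\kappa,\kappa'}\|\mathsf R)\ge(D+D')/p .$$

Now average over $(\kappa,\kappa')$. By exchangeability, $\mathbb ED=\mathbb ED'\ge\Lambda-H(u|\kappa)$. By the chain rule, the mean of the second term on the left is at most the left side of (12). The lemma follows. ∎

**Lemma 12.** *If $H(u|\kappa)\ge\Lambda-m$ with $m\ge\log n$, then $H(\hat B)\ge\Lambda-cm\log n$.*

*Proof.* Since $X$ is a function of $(B,F)$, we have $H(\kappa)\le\Lambda+H(F)-H(u|\kappa)=O(m)$.

Given $\kappa$, consider the law of $(u,Y)$ in which $u$ is uniform and is sent through $W$. By (8), the actual law has conditional divergence $O(m)$ from it. Under this reference law, $Y$ is uniform and $u-Y^\kappa\sim\pi^k$ is independent of $Y$. The chain rule gives

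$$H(Y^\kappa)\ge\Lambda-O(m),\qquad D(\mathbb Q_{u-Y^\kappa|Y,\kappa}\|\pi^k)=O(m).$$

Apply Lemma 10 with $\Xi=(Y,\kappa)$, $M=Y^\kappa$, $\tilde M=u$ and $\Psi=\hat B$. Superadditivity and Pinsker's inequality give $\tilde\sigma=O(m)$. Since $u$ is a function of $(B,\hat B)$,

$$I(Y,\kappa;u|\hat B)\le I(Y;B|\hat B)+H(\kappa)=O(m).$$

Thus $H(Y^\kappa|\hat B)=O(m\log n)$, and $H(\hat B)\ge H(Y^\kappa)-H(Y^\kappa|\hat B)$ gives the claim. ∎

*Proof of Proposition 7.* Apply Lemma 9 with $m=\Lambda$. After conditioning, $\sigma\le n^{0.5+o(1)}$. Then (9) and Lemmas 11 and 12 give $H(\hat B)\ge\Lambda-n^{0.6+o(1)}$.

Apply Lemma 9 again with this value of $m$. After a second conditioning, $\sigma\le n^{0.3+o(1)}$. Now (9) and Lemma 11 give $H(u|\kappa)\ge\Lambda-n^{0.4+o(1)}$. All the suppressed factors are polynomial in $K$ and $\log n$. ∎

## References

[1] A. S. Vora and A. A. Kulkarni, "Minimax theorems for finite blocklength lossy joint source-channel coding over an AVC," arXiv:1907.05324.

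[2] S. T. Jose and A. A. Kulkarni, "Shannon meets von Neumann: A minimax theorem for channel coding in the presence of a jammer," arXiv:1811.07358.

[3] O. Kosut and J. Kliewer, "Finite blocklength and dispersion bounds for the arbitrarily-varying channel," arXiv:1801.03594.

[4] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, vol. 44, 1978.

[5] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[6] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] M. Gastpar, B. Rimoldi and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[8] T. Ericson, "Exponential error bounds for random codes in the arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

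[9] Y. Kochman, O. Ordentlich and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding," arXiv:1902.07979.

[10] R. Eldan and J. R. Lee, "Regularization under diffusion and anticoncentration of the information content," *Duke Math. J.*, vol. 167, 2018.

[11] V. A. Liskevich and M. A. Perel'muter, "Analyticity of sub-Markovian semigroups," *Proc. Amer. Math. Soc.*, vol. 123, 1995.

[12] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Ann. Appl. Probab.*, vol. 6, 1996.

[13] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.
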